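# Node-Private Low Out-Degree Orderings: The Optimal Approximation Ratio Is $\lfloor\log_d n\rfloor$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhulipala, Liu, Raskhodnikova, Shi, Shun, and Yu introduced low out-degree orderings that hide each edge of a graph. We ask whether an ordering can hide an entire node: once any node $v$ is struck from the output, the order of the remaining nodes should reveal almost nothing about the edges of $v$.

We show that this is possible and determine its price. On $n$-node graphs of degeneracy $d=n^a$, where $1/a$ is not an integer, the optimal out-degree is $(\lfloor 1/a\rfloor\pm o(1))\,d$. Over all graphs, the best multiplicative factor compatible with polylogarithmic additive error is $\Theta(\log n/\log\log n)$. Under edge privacy the corresponding factor is $1$. Our algorithm runs in near-linear time, makes no assumption on the maximum degree, and is also edge differentially private. Our lower bound holds even for orientations with cycles.

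We then use the ordering to give the same node-level guarantee to locally adjustable algorithms with node states. For polylogarithmically many phases, each neighbor count has error $(\lfloor 1/a\rfloor-1+o(1))\,d/2$, and this constant is also optimal.

## 1 Introduction

A *low out-degree ordering* arranges the nodes of a graph so that each has few neighbors after it. The best possible bound is the degeneracy $d$, attained by repeatedly removing a node of minimum degree [MB83]. Such orderings matter most in networks with hubs, where $d$ is far below the maximum degree. Dhulipala et al. [DLR+22] showed that a good ordering can be published under edge differential privacy.

Edge privacy offers little to the hubs themselves. Suppose a node $v$ is adjacent to every member of one of two otherwise identical communities. In a noisy peeling algorithm, each neighbor of $v$ tends to be removed slightly later than its counterpart in the other community. If the communities are large, their average positions reveal which one $v$ is attached to, even after $v$ is deleted from the ordering.

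Standard node privacy is too strong a remedy. An ordering of a star with out-degree $D$ must put the center in one of the last $D+1$ positions. Every star is a node-neighbor of the empty graph, so node privacy forces $D=\Omega(n)$. The position of a node must therefore depend on its own edges. This leaves the following question.

> *How good can an ordering be if the edges of each node are hidden from the relative order of all other nodes?*

The requirement is the node version of joint differential privacy [KPRU14]. To our knowledge, it has not been studied for low out-degree orderings. One node can change every degree, so adding Gaussian noise to the level structure of [DLR+22] costs additive error about $\sqrt n$, even on forests. We obtain polylogarithmic out-degree on forests, and we find that the optimal ratio in general is a step function of $\log_d n$.

**Outline.** Section 2 contains definitions and tools. Section 3 states our results and explains the ideas behind them. Section 4 gives the ordering algorithm, Section 5 the lower bounds, and Section 6 the transformation of locally adjustable algorithms.

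**Related Works.**

*Edge-Private Orderings.* Dhulipala, Li, and Liu [DLL23] improved the out-degree of [DLR+22] to $d+O(\log n/\varepsilon)$. See [HSZ24, DKLV23] for related progress on core numbers and densest subgraphs, and [MPSL25] for an application to triangle counting. These works protect single edges.

*Node Privacy.* The main general tools are projections onto, and Lipschitz extensions from, graphs of bounded maximum degree [BBDS13, KNRS13, RS16]. Closest to our privacy requirement are the distributionally node-stable projections of Aden-Ali et al. [ASS+26], which also compare outputs after deleting the changed node. A projection discards most edges at the hubs, whereas an ordering has to account for all of them.

*Techniques.* Our algorithm borrows the idea of retiring an individual who has contributed to many costly answers from Kaplan, Mansour, and Stemmer [KMS21]. The idea of paying only for answers close to a threshold comes from [BSU17, CL23]. Our lower bound uses the fingerprinting distribution of Tardos [Tar03]. Fingerprinting was brought to privacy lower bounds by [BUV14], and we use it through a derivative identity as in [DSS+15].

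## 2 Preliminaries

### 2.1 Graph Definitions

Graphs are simple and undirected, with node set $V=[n]$, $n\ge2$, and $m$ edges. We write $N(u)$ for the set of neighbors of $u$.

**Definition 2.1 (Degeneracy and Out-Degree).** The *degeneracy* $d$ of $G$ is the least integer such that every nonempty subgraph has a node of degree at most $d$. An ordering of $V$ orients each edge toward its later endpoint. Its *out-degree* is the largest out-degree of a node, and it is *$(\phi,\zeta)$-approximate* if this is at most $\phi d+\zeta$.

**Lemma 2.2.** Let $G$ have degeneracy at most $b$, let $W\subseteq V$, and let $\gamma\in(0,1]$. At most $2|W|/\gamma$ nodes lie in $W$ or have more than $(1+\gamma)b$ neighbors in $W$.

*Proof.* Let $H$ be the set of such nodes outside $W$. The set $H\cup W$ spans at most $b(|H|+|W|)$ edges and at least $(1+\gamma)b|H|$ edges. Hence $|H|\le|W|/\gamma$. ∎

### 2.2 Differential Privacy

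Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. We write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in S]\le e^\varepsilon\Pr[Y\in S]+\delta$ for all $S$, and likewise with $X$ and $Y$ exchanged. Two graphs are *$v$-neighbors* if they differ only in edges incident to $v$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-edge DP* if $\mathcal A(G)\approx_{\varepsilon,\delta}\mathcal A(G')$ whenever $G$ and $G'$ differ in one edge. It is *$(\varepsilon,\delta)$-node DP* if this holds whenever they are $v$-neighbors for some $v$.

Our outputs are orderings, orientations, or vectors indexed by $V$. For an output $y$, we obtain $y_{-v}$ by deleting, respectively, the node $v$, the edges at $v$, or coordinate $v$.

**Definition 2.3 (Joint Node Privacy).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-jointly node private* (JNP) if $\mathcal A(G)_{-v}\approx_{\varepsilon,\delta}\mathcal A(G')_{-v}$ for every $v$ and all $v$-neighbors $G,G'$.

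We work in the central model and require privacy on all graphs.

### 2.3 Differential Privacy Tools

**Lemma 2.4 (Composition with Hidden State).** Consider two executions of a sequence of steps, each of which produces a visible part and a hidden part.

1. Suppose that, for any two pasts with equal visible parts, the visible parts of step $i$ are $(\varepsilon_i,\delta_i)$-close. Then the visible sequences are $(\sum\varepsilon_i,\sum\delta_i)$-close.
2. Suppose that the visible part of step $i$ is a vector plus independent $\mathcal N(0,s^2)$ noise in each coordinate, and that for any two such pasts the vectors are within Euclidean distance $\Delta_i$. If $\sum\Delta_i^2\le\varepsilon^2s^2/(8\ln(1/\delta))$, then the visible sequences are $(\varepsilon,\delta)$-close.

*Proof.* Given the visible past, the next visible part is a mixture over hidden pasts. A closeness bound or Rényi divergence bound that holds for every pair of components also holds for the two mixtures. Part 1 then follows from adaptive composition [DL09], and part 2 from composition for concentrated DP [BS16]. ∎

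**Lemma 2.5.** Toss independent coins with heads probability $q$. With probability at least $1-e^{-L}$, for every $N$ the first $N$ coins include at most $2qN+L$ heads.

*Proof.* If $X_N$ counts these heads, then $\exp(X_N-2qN)$ is a nonnegative supermartingale, since $1+q(e-1)\le e^{2q}$. Apply the maximal inequality. ∎

## 3 Our Contributions and Technical Overview

Below, $C$ is a sufficiently large absolute constant and $\eta\in(0,1]$ is an accuracy parameter. Define

$$\Lambda=\frac{C\ln^7(n/\delta)}{\varepsilon^2\eta^4},\qquad \kappa_\Lambda(b)=\min\{k\ge1:\ n\le b\,(b/\Lambda)^k\}\quad\text{for } b\ge2\Lambda .$$

**Theorem 3.1 (JNP Low Out-Degree Ordering).** There is an algorithm that is both $(\varepsilon,\delta)$-JNP and $(\varepsilon,\delta)$-edge DP and runs in $O((n+m)\log^2n)$ time. On a graph of degeneracy $d$, with probability at least $1-\delta$, it returns an ordering of out-degree at most
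$$(1+\eta)\,\kappa_\Lambda(\bar d)\,\bar d,\qquad\text{where }\bar d=\max\{d,2\Lambda\}.$$
The algorithm is not given $d$.

**Theorem 3.2 (Lower Bounds).** Let $k\ge2$ and $d\ge\max\{\varepsilon^{-2},10\ln n\}$ be integers, and let $A=Ck^4/\eta^2$. Suppose that $\delta\le\varepsilon^2/n$ and $n\ge Ad\,(A\varepsilon^2d)^{k-1}$.

1. Every $(\varepsilon,\delta)$-JNP orientation algorithm, on some $n$-node graph of degeneracy $d$, has out-degree at least $(k-\eta)d$ with probability at least $3/4$.
2. Every $(\varepsilon,\delta)$-JNP algorithm that estimates all degrees, at some node of some such graph, errs by at least $(k-1)d/2$ with probability more than $1/3$.

Together these theorems answer the question of Section 1.

**Corollary 3.3 (The Optimal Ratio).** Fix $\varepsilon$, and let $\delta=n^{-c}$ for a constant $c>1$. Let $r(n,d)\cdot d$ be the least out-degree that an $(\varepsilon,\delta)$-JNP ordering algorithm can guarantee, with probability $2/3$, on $n$-node graphs of degeneracy $d$.

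1. If $d=\lfloor n^a\rfloor$, where $a\in(0,1)$ and $1/a$ is not an integer, then $r(n,d)\to\lfloor1/a\rfloor$.
2. If $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, then $r(n,d)=(1\pm o(1))\log_dn$.
3. The best $\phi$ for which $(\phi,\operatorname{polylog}n)$-approximate JNP orderings exist on all graphs is $\Theta(\log n/\log\log n)$.

*Proof.* Take $\eta=1/\ln n$. Then $\Lambda$ is polylogarithmic, and so is $A$ for $k\le\log_2n$. In parts 1 and 2, Theorem 3.1 gives ratio $(1+\eta)k$ when $n\le d^{(1-o(1))(k+1)}$, and Theorem 3.2 forces ratio $k-\eta$ when $n\ge d^{(1+o(1))k}$. For $k=1$ the lower bound holds without privacy.

For the upper bound in part 3, if $d<\Lambda^2$ then the out-degree is polylogarithmic. Otherwise $\kappa_\Lambda(d)\le\lceil\log n/\log\Lambda\rceil$. For the lower bound, apply Theorem 3.2 with a polylogarithmic $d$ that exceeds the additive error. ∎

Dhulipala et al. [DLR+22] also defined *locally adjustable* algorithms, in which a node learns about its neighbors only by counting those in a given kind of state. Our ordering extends their edge-level transformation to the node level. Precise definitions are in Section 6.

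**Theorem 3.4 (JNP from Local Adjustability).** Every $K$-phase locally adjustable algorithm with node states has an $(\varepsilon,\delta)$-JNP simulation with the following guarantee. With probability at least $1-\delta$, every count has error at most $(k-1+\eta k)\,\bar d/2$, where $\bar d=\max\{d,2K\Lambda\}$ and $k=\kappa_{K\Lambda}(\bar d)$.

Computing degrees takes one phase. Hence Theorem 3.2 shows that, in the setting of Corollary 3.3(1) with polylogarithmic $K$, the optimal count error is $(\lfloor1/a\rfloor-1\pm o(1))\,d/2$.

**Where the steps come from.** We ignore logarithms and $\varepsilon$ here. With noise slightly below $d$, a node can afford to influence about $d^2$ close decisions. We peel at threshold $d$ and stop counting a node once it has influenced that many. A close decision involves about $d$ counted neighbors, so about $n/d$ nodes drop out of the counts.

A node may now pass only because many of its neighbors went uncounted, and we cannot tell which nodes these are. By sparsity, however, only about $n/d$ nodes have noticeably more than $d$ uncounted neighbors. We therefore give *every* node a second test, with fresh budgets and threshold $2d$. Only those $n/d$ nodes can come close to this threshold, so only $n/d^2$ nodes drop out. After $k$ tests the out-degree is about $kd+n/d^k$.

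The privacy proof has one difficulty that does not arise in [KMS21]. The protected node is also a query, and its own hidden tests spend the budgets of other nodes. We replace budget counters by independent coins, so that these tests retire only logarithmically many nodes. One supermartingale then controls the total privacy loss.

For the lower bound, $d$ hubs adjacent to more than $d^2$ random nodes are invisible to any JNP algorithm. About $d$ of these nodes can be attached to a further group of hubs without raising the degeneracy. Nesting $k$ such instances takes about $d^k$ nodes and produces a node with $kd$ out-edges.

We have not optimized $\Lambda$. The case $\delta=0$ and the behavior at integer values of $\log_dn$ remain open.

## 4 JNP Low Out-Degree Ordering

Let $\gamma=\eta/10$, $L=10\ln(n/\delta)$, and $\beta=e^{-L}$. We choose $C$ so that $\Lambda\ge2\cdot10^6L^7/(\varepsilon^2\gamma^4)$.

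### 4.1 Detailed Algorithm

The main subroutine takes a public number $b\ge2\Lambda$ and a number of *layers* $1\le k\le L$. Its parameters are

$$\tau=\gamma b,\qquad s=\frac\tau L,\qquad \theta_j=j(1+3\gamma)b,\qquad B=\frac{8Lb^2}{\gamma^2\Lambda}.$$

With $\Theta=\theta_k+\tau$, they satisfy

$$\Theta\le(1+4\gamma)kb\le2Lb,\qquad 16Lb\le B\le\frac{4\cdot10^{-6}\,\varepsilon^2s^2}{L^4}.\tag{1}$$

A test has three possible outcomes. For $x\in\mathbb R$ and $p=1/(1+e^{-x})$, define
$$\mu_x(\mathsf{fail})=1-p,\qquad\mu_x(\mathsf{narrow})=p(1-p),\qquad\mu_x(\mathsf{clear})=p^2 .$$
Both $\mathsf{narrow}$ and $\mathsf{clear}$ count as passing.

**Algorithm 1: $\mathrm{Peel}(G,b,k)$**

1. Let $U\leftarrow V$ be the set of unplaced nodes. Every node starts in layer $1$. For each $(w,j)\in V\times[k]$, switch on a flag $(w,j)$.
2. Perform $n$ sweeps. In each sweep, for $u=1,\dots,n$ and $j=1,\dots,k$, run the following *test* $(u,j)$ if $u$ is currently in layer $j$.
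   - (a) Let $S$ be the set of $w\in N(u)\cap U$ whose flag $(w,j)$ is on.
   - (b) Draw an outcome from $\mu_{(\theta_j-|S|)/s}$.
   - (c) If it is $\mathsf{narrow}$, then for each $w\in S$ switch off flag $(w,j)$ independently with probability $1/B$.
   - (d) If it is not $\mathsf{fail}$, move $u$ to layer $j+1$. If moreover $j=k$, remove $u$ from $U$ and append it to the ordering.
3. Append any unplaced nodes by index and return the ordering.

The full algorithm first estimates the degeneracy.

**Algorithm 2: $\mathrm{Order}(G)$**

1. Compute $d$ and set $b\leftarrow\max\{2\Lambda,\ d+\mathrm{Lap}(2/\varepsilon)+2L/\varepsilon\}$.
2. Return $\mathrm{Peel}(G,b,\kappa_\Lambda(b))$.

Since $b\ge2\Lambda$, we have $\kappa_\Lambda(b)\le\lceil\log_2n\rceil\le L$.

### 4.2 Privacy Guarantees

We first show that the privacy cost of a test is proportional to the probability of a narrow outcome.

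**Lemma 4.1.** Let $\lambda\ge1$, $|x-y|\le a$, and $\lambda a\le1/4$. Let $r(o)=\ln(\mu_x(o)/\mu_y(o))$ and $q=\mu_x(\mathsf{narrow})$. Then $|\lambda r(o)|\le1/2$ for every outcome $o$, and
$$\mathbb E_{o\sim\mu_x}\,e^{\lambda r(o)}\le1+10\lambda^2a^2q .$$

*Proof.* The derivatives of $\ln\mu_z(o)$ in $z$ are $-p(z)$, $1-2p(z)$, and $2(1-p(z))$ for the three outcomes. Thus $|r|\le2a$, which is the first claim.

Write $p=p(x)$. For $z$ between $x$ and $y$ we have $p(z)\le e^ap$ and $1-p(z)\le e^a(1-p)$. As $e^{2a}\le2$,
$$\mathbb E\,r^2\le a^2\left[2p^2(1-p)+p(1-p)+8p^2(1-p)^2\right]\le5a^2q .$$
We now use $e^z\le1+z+z^2$ for $|z|\le1$. From $\mathbb E\,e^{-r}=1$ we get $\mathbb E\,r\le\mathbb E\,r^2$. Therefore $\mathbb E\,e^{\lambda r}\le1+(\lambda+\lambda^2)\,\mathbb E\,r^2\le1+10\lambda^2a^2q$. ∎

**Lemma 4.2.** Algorithm 1 is $(\varepsilon/2,\delta)$-JNP and $(\varepsilon/2,\delta)$-edge DP, whether or not $b$ bounds the degeneracy.

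*Proof.* We treat two cases together. In the *node case*, $G^\circ$ is $G$ with all edges at $v$ removed. In the *edge case*, $G^\circ$ is $G$ with one edge $e$ removed.

At every narrow outcome, imagine tossing a coin for every node, although only the coins of nodes in $S$ are used. A *history* lists all outcomes and coins. It determines the layers, the set $U$, and the sequence of tests. It also determines two systems of flags: the *true* flags, obtained by applying steps (a) and (c) with $G$, and the *shadow* flags, obtained by applying them with $G^\circ$. At each test, let $S$ and $S^\circ$ be the corresponding sets from step (a).

Call a test *compared* unless we are in the node case and it is a test of $v$. We define two distributions on histories.

- Under $P$, every outcome is drawn using $|S|$.
- Under $Q$, compared tests use $|S^\circ|$ and the remaining tests use $|S|$.

Then $P$ is the law of the run on $G$. In the edge case, $Q$ is the law of the run on $G^\circ$. In the node case, $v$ never belongs to $S^\circ$, never changes a shadow flag, and does not affect the order in which the other nodes take their turns. Hence, under $Q$, the ordering without $v$ has the law of $\mathrm{Peel}(G^\circ,b,k)_{-v}$. It remains to compare $P$ with $Q$.

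We mark some pairs $(w,j)$ as *exposed*. In the edge case, these are the pairs in which $w$ is an endpoint of $e$. In the node case, all pairs $(v,j)$ are exposed from the start, and $(w,j)$ becomes exposed when a test of $v$ switches off its true flag.

**Claim 4.3.** At a compared test $(u,j)$, the pair $(w,j)$ is exposed for every $w\in S\triangle S^\circ$.

*Proof.* We show by induction that the two flags of an unexposed pair $(w,j)$ agree. At a compared test $(u,j)$, the edge $uw$ is present in both graphs or in neither. So $w$ belongs to both of $S,S^\circ$ or to neither, and the common coin keeps its flags equal. At any other test, no shadow flag changes, and every pair whose true flag changes becomes exposed. ∎

**Claim 4.4.** Under each of $P$ and $Q$, more than $3L$ pairs are exposed with probability at most $(nk+1)\beta$.

*Proof.* In the edge case exactly $2k$ pairs are exposed. In the node case, $v$ takes at most $nk$ tests, which use $|S|$ under both distributions. A test with $|S|\ge\Theta$ is passed with probability at most $\beta$. If $v$ passes no such test, its at most $k$ narrow outcomes use at most $k\Theta\le LB/8$ coins, by (1). By Lemma 2.5, at most $2L$ of these are heads, except with probability $\beta$. In total at most $k+2L\le3L$ pairs are exposed. ∎

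Call a compared test a *hit* if its outcome is narrow and the coin of some node in $S\triangle S^\circ$ is heads. Each hit switches off a true or shadow flag of an exposed pair. So if at most $3L$ pairs are exposed, there are at most $6L$ hits.

Let $\ell_t$ be the log-likelihood ratio of $P$ to $Q$ after $t$ tests, and let $h_t$ be the number of hits so far. Put $\lambda=24L/\varepsilon$ and $a=3L/s$. By (1), $40\lambda^2a^2B\le1$, and in particular $\lambda a\le1/4$. Consider
$$M_t=e^{\lambda\ell_t}\,2^{-h_t},$$
stopped as soon as more than $3L$ pairs are exposed. We claim that $M_t$ is a supermartingale under $P$.

It changes only at compared tests with $S\ne S^\circ$. At such a test, Claim 4.3 shows that the two arguments of $\mu$ differ by at most $a$. If $q$ is the probability of a narrow outcome, then a hit has probability at least $q/B$. By Lemma 4.1,
$$\mathbb E\left[\frac{M_{t+1}}{M_t}\ \middle|\ \text{past}\right]\le1+10\lambda^2a^2q-\frac12e^{-1/2}\,\frac qB\le1+q\left(10\lambda^2a^2-\frac1{4B}\right)\le1 .$$

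By Markov's inequality, the probability that at most $3L$ pairs are exposed and the final log-likelihood ratio exceeds $\varepsilon/4$ is at most $2^{6L}e^{-6L}\le\beta$. The same argument applies with $P$ and $Q$ exchanged. With Claim 4.4, this gives $P\approx_{\varepsilon/4,\delta_0}Q$ for $\delta_0=(nk+2)\beta\le\delta/3$.

Edge privacy follows. Two $v$-neighbors have the same $G^\circ$, so applying the node case to each gives $(\varepsilon/2,(1+e^{\varepsilon/4})\delta_0)$-closeness. This proves joint node privacy. ∎

### 4.3 Approximation Guarantees

We state the guarantee in terms of a vertex cover, which Section 6 will need.

**Lemma 4.5.** Suppose $G$ has degeneracy at most $b$ and a vertex cover $W_0$ with $|W_0|\le b(b/\Lambda)^k$. With probability at least $1-\delta/100$, Algorithm 1 returns an ordering of out-degree at most $(1+6\gamma)kb$.

*Proof.* There are at most $n^2k$ tests. By the definition of $\mu$ and Lemma 2.5, the following hold except with probability $3n^2k\beta\le\delta/100$.

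- (i) Every test $(u,j)$ with $|S|\ge\theta_j+\tau$ fails.
- (ii) Every test $(u,j)$ with $|S|\le\theta_j-\tau$ is clear.
- (iii) For every $j$ and $N$, the first $N$ coins used in layer $j$ include at most $2N/B+L$ heads.

At the start of any sweep with $U\ne\emptyset$, some node of $U$ has at most $b$ neighbors in $U$. By (ii), it passes all its remaining tests in that sweep. Hence every node is placed in step 2.

For $j\in[k]$, let $W_j$ be the set of nodes whose flag in layer $j$ is off at the end. By (i), from the moment $u$ passes layer $j$ onward,
$$|N(u)\cap U|\le\theta_j+\tau+|N(u)\cap W_j| .\tag{2}$$

Let $0\le j<k$, and suppose $u\notin W_j$ has at most $(1+\gamma)b$ neighbors in $W_j$. We claim that its test in layer $j+1$ is clear. If $j=0$, all its neighbors lie in $W_0$, so its count is at most $(1+\gamma)b\le\theta_1-\tau$. If $j\ge1$, then by (2) its count is at most $\theta_j+\tau+(1+\gamma)b=\theta_{j+1}-\tau$. In both cases (ii) applies.

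Each node has at most one narrow outcome per layer. By Lemma 2.2, layer $j+1$ therefore has at most $2|W_j|/\gamma$ narrow outcomes. Each uses at most $\Theta\le2Lb$ coins, so (iii) gives
$$|W_{j+1}|\le\frac{8Lb}{\gamma B}\,|W_j|+L=\frac{\gamma\Lambda}{b}\,|W_j|+L .$$
Since $\gamma\Lambda/b\le1/2$, we obtain $|W_k|\le\gamma(\Lambda/b)^k|W_0|+2L\le2\gamma b$. By (2) with $j=k$, every out-degree is at most $\Theta+2\gamma b\le(1+6\gamma)kb$. ∎

### 4.4 Efficiency Analysis

We assume that arithmetic and sampling from standard distributions take constant time.

**Lemma 4.6.** Algorithm 1 can be implemented in $O(k(n+m)\log n)$ time.

*Proof.* Maintain the count $|S|$ for the pending test of each unplaced node. A node changes layer at most $k$ times and loses at most $k$ flags. Each such event requires one scan of its neighbors, so there are $O(k(n+m))$ count updates.

While a count is unchanged, the number of failures before the next pass is geometric. Sample this number and store the time of the pass in a priority queue keyed by sweep and node index. Resample whenever the count or the layer changes. Because the tests are memoryless, this simulation is exact. ∎

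*Proof of Theorem 3.1.* Both a graph and any of its $v$-neighbors have degeneracy equal to that of their common subgraph without $v$, or one more. Thus $b$ is $(\varepsilon/2,0)$-node DP, and privacy follows from Lemma 4.2 and composition.

With probability at least $1-\beta$, we have $\bar d\le b\le\bar d+4L/\varepsilon\le(1+\gamma)\bar d$. Apply Lemma 4.5 with $W_0=V$. Since $\kappa_\Lambda$ is nonincreasing and $(1+6\gamma)(1+\gamma)\le1+\eta$, the out-degree bound follows. The degeneracy is computable in linear time [MB83], so Lemma 4.6 gives the running time. ∎

## 5 Lower Bounds

### 5.1 Detailed Construction

Assume the hypotheses of Theorem 3.2. Set
$$A_0=\lceil2\cdot10^6k^4/\eta^2\rceil,\qquad R=\lceil A_0\varepsilon^2d\rceil,\qquad N_j=A_0d\,R^{j-1}\quad(j\in[k]).$$
Note that $A_0\le R\le2A_0\varepsilon^2d$.

The graph has $N=N_k$ nodes called *columns*. For each *level* $j\in[k]$, partition the columns into blocks of size $N_j$, and give each block $d$ new nodes, its *level-$j$ hubs*. This uses at most $2N$ nodes, and $2N\le n$ when $C$ is large enough that $A\ge2A_0$. All other nodes are isolated.

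Each column $c$ independently draws a *height* $t_c\in[1,k]$. For $j=2,\dots,k$, let $\rho_j=d/(16N_{j-1})$.

- With probability $\rho_j$, the height is $j$.
- With probability $\rho_j$, the height is $j-1+p$, where $p\in(0,1)$ has density $1/(\pi\sqrt{p(1-p)})$.

With the remaining probability $\rho_1\ge1-4\rho_2\ge1/2$, the height is $1$.

Given the heights, join $c$ to each level-$j$ hub of its block independently, with probability $t_c-j+1$ clipped to $[0,1]$. Thus a column of integer height $j$ is adjacent to all its hubs of levels $1,\dots,j$ and to nothing else.

Put $M=Rd/16$. Then
$$N_j\rho_j=M\ge A_0\varepsilon^2d^2/16\quad(2\le j\le k),\qquad N_j\rho_j\ge A_0d/16\quad(1\le j\le k).\tag{3}$$

**Lemma 5.1.** With probability at least $0.99$ the graph has degeneracy $d$, even if the height of one column is fixed arbitrarily.

*Proof.* The graph contains $K_{d,d}$, so its degeneracy is at least $d$.

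For $j<k$, the expected number of unfixed columns of height above $j$ in a level-$j$ block is at most $4N_j\rho_{j+1}=d/4$. By a Chernoff bound, this number reaches $d$ with probability at most $(e/4)^d\le n^{-3}$. So with probability at least $0.99$, every level-$j$ block contains at most $d$ columns of height above $j$, for every $j$.

Now, for $j=1,\dots,k$ in turn, list the columns with $\lceil t_c\rceil=j$ and then the level-$j$ hubs. Every node has at most $d$ later neighbors. ∎

### 5.2 Indistinguishability of Consecutive Heights

Run any $(\varepsilon,\delta)$-JNP algorithm on this random graph.

**Lemma 5.2.** Fix $j\in\{2,\dots,k\}$. For each column $c$, let $f_c\in[0,1]$ be a function of the output with all level-$j$ hubs deleted. Define $g(t)=\frac1N\sum_c\mathbb E[f_c\mid t_c=t]$. Then
$$|g(j)-g(j-1)|\le101/\sqrt{A_0}.$$

*Proof.* For a level-$j$ hub $h$ and a column $c$ in its block, let $x_{hc}$ indicate the edge $hc$. If $t_c=j-1+p$ with $0<p<1$, put
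$$\xi_{hc}=\frac{x_{hc}-p}{\sqrt{p(1-p)}},$$
and otherwise put $\xi_{hc}=0$. We evaluate $\mathbb E\sum_{h,c}f_c\xi_{hc}$ in two ways.

*Summing by columns.* For $p\in[0,1]$, let $g_c(p)=\mathbb E[f_c\mid t_c=j-1+p]$. The value $p$ affects the graph only through the $d$ independent bits $x_{hc}$. So $g_c$ is a polynomial, and differentiating the probabilities of these bits gives
$$\sqrt{p(1-p)}\;g_c'(p)=\mathbb E\Big[f_c\sum_h\xi_{hc}\ \Big|\ t_c=j-1+p\Big].$$
Integrating against the law of $t_c$ and summing over $c$ yields
$$\mathbb E\sum_{h,c}f_c\xi_{hc}=\frac{N\rho_j}{\pi}\,\big(g(j)-g(j-1)\big).\tag{4}$$

*Summing by hubs.* Fix $h$ and let $Z=\sum_cf_c\xi_{hc}$, where $c$ ranges over the block of $h$. Define $Z'$ with the same $\xi_{hc}$, but with the $f_c$ taken from a run on the graph in which $h$ is isolated. For fixed heights and a fixed graph, privacy gives $Z\approx_{\varepsilon,\delta}Z'$. The same therefore holds unconditionally.

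Given the heights, the $\xi_{hc}$ have mean zero and are independent of each other and of that second run. Hence $\mathbb EZ'=0$ and $\mathbb EZ'^2\le N_j\rho_j=M$. The positive and negative parts of $Z'$ thus satisfy $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt M/2$.

Both $|Z|$ and $|Z'|$ are at most $Y=\sum_c|\xi_{hc}|$. The terms of $Y$ are independent, with first and second moments at most $\rho_j$, so $\mathbb EY^2\le M+M^2\le2M^2$. For any $T>0$, integrate the privacy inequalities over tail thresholds in $[0,T]$, and bound the remaining tails by $\mathbb EY^2/T$. This gives
$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++\delta T+\frac{2M^2}T,\qquad\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--\delta T-\frac{2M^2}T .$$
Take $T=M^{3/2}/\varepsilon$ and use $\delta\le\varepsilon^2/n\le\varepsilon^2/M$. Then $\mathbb EZ\le(\sinh\varepsilon+6\varepsilon)\sqrt M\le8\varepsilon\sqrt M$. The same bound holds for $-Z$.

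There are $dN/N_j$ hubs at level $j$. Comparing with (4) and using (3),
$$|g(j)-g(j-1)|\le\frac{8\pi\varepsilon d}{\sqrt M}\le\frac{32\pi}{\sqrt{A_0}}\le\frac{101}{\sqrt{A_0}} .\qquad∎$$

### 5.3 Orientations and Degrees

*Proof of Theorem 3.2.* **Part 1.** Call a hub *light* if its out-degree in the output is at most $kd$. For $\ell\in[k]$, let $f^\ell_c$ be $1/d$ times the number of edges directed into $c$ from light level-$\ell$ hubs. Let $g^\ell$ be the corresponding average from Lemma 5.2.

There are $dN/N_\ell$ hubs at level $\ell$, so $\sum_cf_c^\ell\le Nkd/N_\ell$ always. A column has height exactly $\ell$ with probability $\rho_\ell$. By (3),
$$g^\ell(\ell)\le\frac{kd}{N_\ell\rho_\ell}\le\frac{16k}{A_0}.$$
The value $f^\ell_c$ depends only on the oriented edges at level-$\ell$ hubs. Lemma 5.2 therefore applies at every level $j>\ell$, and gives $g^\ell(k)\le117k/\sqrt{A_0}$. Summing over $\ell$ and averaging over columns, we find a column $c$ with
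$$\mathbb E\Big[\sum_\ell f^\ell_c\ \Big|\ t_c=k\Big]\le\frac{117k^2}{\sqrt{A_0}}\le\frac\eta{10}.$$

Fix $t_c=k$, so that $c$ has degree $kd$. By Markov's inequality and Lemma 5.1, with probability at least $0.89$ the degeneracy is $d$ and $\sum_\ell f_c^\ell\le\eta$. On this event, either some hub has out-degree above $kd$, or all hubs are light and $c$ has out-degree at least $(k-\eta)d$. Averaging over the graph gives a fixed graph of degeneracy $d$ on which this happens with probability at least $0.89$.

**Part 2.** Let $f_c$ indicate that the estimate for $c$ exceeds $(k+1)d/2$. Columns of heights $1$ and $k$ have degrees $d$ and $kd$. If the claim were false, Lemma 5.1 would give $g(1)\le1/3+0.01$ and $g(k)\ge2/3-0.01$. But Lemma 5.2 gives $|g(k)-g(1)|\le101k/\sqrt{A_0}<0.1$. ∎

## 6 Joint Node Privacy from Locally Adjustable Algorithms

### 6.1 Locally Adjustable Algorithms with Node States

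We use the variant without edge states and global functions from [DLR+22, Section 6.3]. Initial states are public. In each of $K$ phases, every node counts the neighbors whose current state satisfies a public predicate. It then computes its next state from its current state and this count. Its output is a function of its final state. The counts used by individual stopping rules can be treated as additional phases.

A simulation has *count error* $\alpha$ if it replaces every count by an integer within $\alpha$ of the true count for the current simulated states.

### 6.2 Privacy Framework

Given a JNP ordering, each node could count only its earlier neighbors. Every node would then influence few counts, and every count would miss at most about $kd$ neighbors. To reach the optimal $(k-1)d$, we count edges between low-degree nodes in both directions. The remaining edges have a small vertex cover, so they can be ordered with one layer fewer.

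We may assume $K\le n$, since otherwise answering $0$ to every count meets the bound of Theorem 3.4. We use $\gamma$ and $L$ from Section 4.

**Algorithm 3: JNP Simulation**

1. Set $b\leftarrow\max\{2K\Lambda,\ d+\mathrm{Lap}(2/\varepsilon)+2L/\varepsilon\}$. Let $k=\kappa_{K\Lambda}(b)$, $T=b^2/(K\Lambda)$, $s=\gamma b/L$, and $D=(1+6\gamma)(k-1)b$. If $k=1$, let $G_1$ have no edges and go to step 5.
2. Orient $G$ by $\mathrm{Peel}(G,b,k)$.
3. Add $\mathcal N(0,s^2)$ noise to every in-degree. Let $W_0$ be the set of nodes whose noisy value is at least $3T$.
4. Let $G_1$ consist of the edges that meet $W_0$, and orient it by $\mathrm{Peel}(G_1,b,k-1)$.
5. Say that $u$ *hears* a neighbor $w$ if $uw\notin G_1$ or step 4 oriented this edge from $w$ to $u$. Run the $K$ phases. Replace each count by the count over heard neighbors plus $D/2$ plus fresh $\mathcal N(0,s^2)$ noise, rounded to the nearest element of $\{0,\dots,n\}$.

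*Proof of Theorem 3.4.* **Accuracy.** Except with probability $\delta$, we have $\bar d\le b\le(1+\gamma)\bar d$, every Gaussian has magnitude at most $\gamma b$, and neither application of Lemma 4.5 below fails. Assume these events, and note that $T\ge2b$.

Suppose $k\ge2$. By Lemma 4.5, step 2 has out-degree at most $2Lb\le LT$. So nodes outside $W_0$ have degree at most $4T+LT\le2LT$. Nodes in $W_0$ have degree at least $2T$, and $G$ has at most $bn$ edges. Hence
$$|W_0|\le\frac{bn}{T}=\frac{nK\Lambda}{b}\le b\,(b/\Lambda)^{k-1}.$$
Since $W_0$ covers $G_1$, Lemma 4.5 shows that step 4 has out-degree at most $D\le LT$.

Every node is therefore heard by at most $3LT$ nodes and fails to hear at most $D$ of its neighbors. Both statements also hold for $k=1$, where $n\le T$. The count error is at most
$$D/2+\gamma b+1/2\le(k-1+\eta k)\,\bar d/2 .$$

**Privacy.** Fix two $v$-neighbors. Modify both executions so that $v$ contributes to at most $LT$ in-degrees in step 3 and is heard by at most $3LT$ nodes in step 5, dropping any excess by index. By the accuracy analysis, this changes each execution with probability at most $\delta$.

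Declare $b$ visible, together with the orderings, noisy values, and states with $v$ deleted. Consider two pasts with equal visible parts.

- Step 1 is $(\varepsilon/2,0)$-private.
- In steps 2 and 4 the two input graphs are $v$-neighbors, so Lemma 4.2 applies.
- In step 3, and in each phase of step 5, the exact counts at nodes other than $v$ differ only through the contribution of $v$. Their squared Euclidean distance is thus at most $6LT$.

Since $6LTK=6Lb^2/\Lambda\le\varepsilon^2s^2/(8\ln(1/\delta))$, part 2 of Lemma 2.4 shows that steps 3 and 5 are each $(\varepsilon,\delta)$-private. Compose the five steps by part 1 and undo the modification. This shows that Algorithm 3 is $(4\varepsilon,O(\delta))$-JNP. Rescaling $\varepsilon$ and $\delta$ by constants changes only $C$. ∎

Anonymous summaries of the outputs satisfy standard node privacy. We illustrate this with the degree distribution, measuring error in both degree and rank as in [RSWZ26].

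**Corollary 6.1.** Let $H(t)$ be the number of nodes of degree at least $t$, and let $\alpha$ be the error bound of Theorem 3.4 for $K=1$. There is a $(2\varepsilon,\delta)$-node DP algorithm that outputs $\hat H$ such that, with probability at least $1-2\delta$, for all $t$,
$$H(t+\alpha)-\zeta\le\hat H(t)\le H(t-\alpha)+\zeta,\qquad\text{where }\zeta=\operatorname{polylog}(n/\delta)/\varepsilon .$$

*Proof.* Estimate the degrees by Theorem 3.4. Release the cumulative counts of the estimates with the binary tree mechanism [DNPR10, CSS11], which has error $\zeta$ and is $\varepsilon$-DP under a change of one record. Once the estimates of all nodes other than $v$ are fixed, the two inputs to this mechanism differ in at most one record. Apply Lemma 2.4. ∎
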